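# On the integrality gap of the bidirected relaxation for the Multiway Cut problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

An instance of Multiway Cut consists of an undirected graph with non-negative edge costs and $k$ distinguished vertices, the *terminals*. A solution is a set of edges meeting every path between two terminals, and we seek a cheapest one. Chekuri, Gupta and Kumar proved that Vazirani's *bidirected* relaxation, which depends on an ordering of the terminals, is never stronger than the geometric relaxation of Călinescu, Karloff and Rabani. They showed that its integrality gap is at least $4/3$, and asked whether it is smaller than $2$.

We answer this question: for every instance and every ordering, the optimal cut, and hence the geometric relaxation, is within a factor $8/5$ of the bidirected relaxation. In neither comparison can $8/5$ be replaced by a constant below $3/2$. On trees the integrality gap, taken over all $k$ and all orderings, is exactly $3/2$. We also show that finding the best ordering is NP-hard in general graphs.

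## 1 Introduction

Let $G=(V,E)$ be an undirected graph with a cost $c_e\ge 0$ on each edge, and let $S\subseteq V$ be a set of $k\ge2$ *terminals*. The Multiway Cut problem asks for a cheapest set of edges whose deletion leaves the terminals in distinct components. We write $\mathsf{OPT}$ for its cost.

Dahlhaus et al. [8] showed that the problem is APX-hard for $k\ge3$ and gave a $(2-2/k)$-approximation. The factor $2-2/k$ is also the integrality gap of the distance relaxation $\mathsf{DistLP}$, which chooses edge lengths that put the terminals at mutual distance at least $1$. Better algorithms come from the relaxation $\mathsf{CKR}$ of Călinescu, Karloff and Rabani [5], which embeds the graph in a simplex. After a long sequence of papers, among them [11, 3, 14, 2], its integrality gap is known to be at most $1.2787$ (Brakensiek et al. [1]) and, for large $k$, at least $1.2325$ (Chakarov and Makarychev [6]).

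Much less is known about the *bidirected* relaxation $\mathsf{BiDir}$ of Vazirani [15, Exercise 19.7]. Here the terminals are ordered as $s_1,\dots,s_k$, and the two directions of an edge receive separate lengths, both of which are paid for. Every directed path from $s_i$ to $s_j$ with $i<j$ must have length at least $1$. By the *integrality gap* of $\mathsf{BiDir}$ we mean the supremum of $\mathsf{OPT}/\mathsf{BiDir}$ over all $k$, all instances and all orderings.

The main theorem of Chekuri, Gupta and Kumar [7] states that $\mathsf{BiDir}\le\mathsf{CKR}$ for every ordering. Their paper places the integrality gap of $\mathsf{BiDir}$ between $4/3$ and $2$, the upper bound being inherited from $\mathsf{DistLP}$. We know of no later improvement of either bound. They close with three questions: whether the gap is below $2$, what its exact value is, and whether the best ordering can be found efficiently. We settle the first and the third, and the second for trees. In detail, we prove the following.

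- For every instance and every ordering, $\mathsf{OPT}\le\frac85\mathsf{BiDir}$. The proof is a randomized polynomial-time rounding (Theorem 4.1).
- If $k$ is a power of two, there are a tree and an ordering with $\mathsf{CKR}=\mathsf{OPT}\ge\frac{3k}{2k+2}\mathsf{BiDir}$ (Theorem 3.1).
- If $G$ is a tree, then $\mathsf{OPT}\le\frac32\mathsf{BiDir}$ for every ordering. So the gap on trees is exactly $3/2$ (Theorem 3.3).
- For every $k$ there is an instance on which *all* orderings have $\mathsf{CKR}\ge\frac87(1-\frac1k)\mathsf{BiDir}$ (Theorem 4.5). The corresponding factor in [7] is $18/17$.
- It is NP-hard to find an ordering that maximizes $\mathsf{BiDir}$ (Theorem 4.6).

Thus the comparison of [7] extends to the chain

$$\mathsf{BiDir}\ \le\ \mathsf{CKR}\ \le\ \mathsf{OPT}\ \le\ \tfrac85\,\mathsf{BiDir},$$

and the suprema of $\mathsf{CKR}/\mathsf{BiDir}$ and $\mathsf{OPT}/\mathsf{BiDir}$ both lie in $[1.5,\,1.6]$. We do not determine them exactly on general graphs. These results concern the strength of $\mathsf{BiDir}$, and do not improve the approximation ratio of Multiway Cut itself.

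## 2 Notation and Preliminaries

Fix an ordering $s_1,\dots,s_k$. Let $A$ contain the arcs $(u,v)$ and $(v,u)$ for each edge $\{u,v\}$, both with the cost of that edge. Let $\mathcal P$ be the family of directed paths that lead from a terminal to a later terminal. The bidirected relaxation is

$$\begin{array}{rll}
&\min\ \sum_{a\in A}c_a\,x(a)\\
\text{s.t.}&\sum_{a\in P}x(a)\ge1&P\in\mathcal P\\
&x(a)\ge0&a\in A.
\end{array}$$

We use the name of a relaxation also for its optimal value.

Let $\Delta=\{p\in\mathbb R^k_{\ge0}:\sum_ip_i=1\}$, with vertices $\mathbf e_1,\dots,\mathbf e_k$, and write $p(I)=\sum_{i\in I}p_i$. An *embedding* is a map $z:V\to\Delta$ with $z(s_i)=\mathbf e_i$ for all $i$. For a metric $d$ on $\Delta$, the *$d$-cost* of $z$ is $\sum_{\{u,v\}\in E}c_{uv}\,d(z(u),z(v))$. By definition, $\mathsf{CKR}$ is the least cost of an embedding for the metric
$$\tfrac12\|p-q\|_1=\max_{I\subseteq\{1,\dots,k\}}\big(p(I)-q(I)\big).$$

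The bidirected relaxation has a similar description. For $0\le i\le k$ let $F_i(p)=p_1+\dots+p_i$, and put
$$\kappa(p,q)=\max_i\big(F_i(p)-F_i(q)\big)+\max_i\big(F_i(q)-F_i(p)\big).$$
Equivalently, $\kappa(p,q)$ is the maximum of $p(I)-q(I)$ over the *cyclic intervals* $I$ of $\{1,\dots,k\}$. In statistics this is known as Kuiper's distance. The next lemma is essentially [7, Lemma 3.5] in other coordinates.

**Lemma 2.1** *$\mathsf{BiDir}$ is the least $\kappa$-cost of an embedding.*

**Proof:** Given an embedding $z$, set $x(u,v)=\max_i\big(F_i(z(u))-F_i(z(v))\big)\ge0$. Along a path from $s_i$ to $s_j$ with $i<j$, the value $F_i$ falls from $1$ to $0$. Hence $x$ is feasible, and its cost is the $\kappa$-cost of $z$.

Conversely, let $x$ be feasible. For $1\le i<k$ let $d_i(v)$ be the $x$-distance from $\{s_1,\dots,s_i\}$ to $v$, and put $f_i(v)=1-\min\{1,d_i(v)\}$. Put also $f_0=0$ and $f_k=1$. Then $f_i(v)$ is non-decreasing in $i$, and $f_i(s_j)$ equals $1$ if $j\le i$ and $0$ otherwise. So $z(v)_i=f_i(v)-f_{i-1}(v)$ defines an embedding with $F_i(z(v))=f_i(v)$. Every arc satisfies $f_i(u)-f_i(v)\le x(u,v)$, and therefore $\kappa(z(u),z(v))\le x(u,v)+x(v,u)$. ∎

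Singletons and their complements are cyclic intervals, so
$$\|p-q\|_\infty\le\kappa(p,q)\le\tfrac12\|p-q\|_1 .$$
When $q=\mathbf e_i$, all three quantities equal $1-p_i$. Let $\mathsf{MaxLP}$ be the least $\ell_\infty$-cost of an embedding. For every ordering we have
$$\mathsf{MaxLP}\le\mathsf{BiDir}\le\mathsf{CKR}\le\mathsf{OPT}.\tag{2.1}$$
Both of our upper bounds on $\mathsf{OPT}$ will be proved in terms of $\mathsf{MaxLP}$.

## 3 The Bidirected LP on Trees

We start with the lower bound. The tree and the ordering are the ones that give $4/3$ in [7]. The improvement comes from a cheaper fractional solution, whose edge lengths halve from one level to the next.

**Theorem 3.1** *Let $k=2^t$ with $t\ge1$. The complete binary tree with unit costs and terminals at its $k$ leaves has $\mathsf{CKR}=\mathsf{OPT}=k-1$. For a suitable ordering it has $\mathsf{BiDir}\le\frac23\left(k-\frac1k\right)$, and so $\mathsf{CKR}/\mathsf{BiDir}\ge\frac{3k}{2k+2}$.*

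**Proof:** The first assertion follows as in [7]. Cutting off all leaves but one costs $k-1$. If the leaves are ordered from left to right, the $k-1$ directed paths from a leaf to its successor share no arc. So $\mathsf{BiDir}\ge k-1$ for that ordering, and (2.1) gives $\mathsf{CKR}=\mathsf{OPT}=k-1$.

For the second assertion, identify the nodes having $m$ leaves below them with the residue classes of $\{1,\dots,k\}$ modulo $k/m$. The children of a class of size $2m$ are the two classes of size $m$ inside it, and the leaf $\{i\}$ is $s_i$. Map each class to the uniform distribution on it.

Consider a child of size $m$ and its parent. The child consists of every second element of the parent. So the non-zero entries of the difference of their images have absolute value $\frac1{2m}$ and alternate in sign. The edge therefore has $\kappa$-length $\frac1{2m}$. By Lemma 2.1,
$$\mathsf{BiDir}\le\sum_{m=1,2,4,\dots,k/2}\frac km\cdot\frac1{2m}=\frac23\Big(k-\frac1k\Big).\qquad∎$$

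**A matching upper bound** No tree gives a ratio above $3/2$. The reason is the following lower bound on the length of Steiner trees in the simplex. The powers of two in its proof combine in the same way as Strahler orders.

**Lemma 3.2** *Let $z$ be an embedding, and let $T$ be a subtree of $G$ containing $n$ terminals. Then*
$$\sum_{\{u,v\}\in E(T)}\|z(u)-z(v)\|_\infty\ge\tfrac23(n-1).$$

**Proof:** A *piece* is a rooted subtree in which some of the terminals are marked. Its *surplus* $\sigma$ is $\frac23$ times the number of marked terminals, minus its total $\ell_\infty$-length. We must show that every piece has $\sigma\le\frac23$.

We prove a stronger claim. Suppose that a piece has $\sigma>0$ and that its root is mapped to $p$. Then there are a point $q\in\Delta$ and a set $R$ of indices of marked terminals, with $r=|R|$ a power of two, such that
$$\sigma\le\frac2r\Big(q(R)-\frac23\Big)-\|p-q\|_\infty.\tag{3.1}$$
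This suffices, because the right side is at most $\frac23$.

Inequality (3.1) has two consequences. First, $\|p-q\|_\infty\ge(q(R)-p(R))/r$ and $q(R)\le1$, so
$$\sigma\le\frac1r\Big(p(R)-\frac13\Big).\tag{3.2}$$
Second, let $B$ be a set of at most $r/2$ indices, disjoint from $R$. Then $\|p-q\|_\infty\ge\frac2r(p(B)-q(B))$ and $q(R)+q(B)\le1$, so
$$\sigma\le\frac2r\Big(\frac13-p(B)\Big).\tag{3.3}$$

Every piece can be built from single vertices by two operations. One joins the root by an edge to a new, unmarked root. The other glues two pieces that share only their root and have disjoint sets of marked terminals. We prove the claim by induction on this construction.

A single unmarked vertex has $\sigma=0$. For a single marked terminal $s_i$, take $R=\{i\}$ and $q=\mathbf e_i$. Adding an edge of length $\ell$ at the root lowers $\sigma$ by $\ell$, and lowers the right side of (3.1) by at most $\ell$.

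When two pieces are glued, $\sigma=\sigma_1+\sigma_2$. If one summand is non-positive and $\sigma>0$, the pair $(q,R)$ of the other piece still works. So let both be positive, with disjoint sets $R_1,R_2$ of sizes $r_1\le r_2$. By (3.2), $p(R_1)>\frac13$. If $r_1<r_2$, then $r_1\le r_2/2$, and (3.3) for the second piece with $B=R_1$ gives $\sigma_2<0$, a contradiction. Hence $r_1=r_2$. Adding the two inequalities (3.2) gives
$$\sigma\le\frac1{r_1}\Big(p(R_1\cup R_2)-\frac23\Big),$$
which is (3.1) with $R=R_1\cup R_2$ and $q=p$. ∎

**Theorem 3.3** *If $G$ is a tree, with arbitrary non-negative costs, then $\mathsf{OPT}\le\frac32\mathsf{MaxLP}\le\frac32\mathsf{BiDir}$ for every ordering. Hence the integrality gap of $\mathsf{BiDir}$ on trees is exactly $3/2$.*

**Proof:** We use the usual greedy algorithm. Scan the edges in order of non-increasing cost. Reject an edge if it joins two components of the edges kept so far that both contain a terminal, and keep it otherwise. The rejected edges form a multiway cut.

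For $\tau\ge0$ let $E_\tau=\{e:c_e>\tau\}$, which is an initial segment of the scan. Suppose that a component $T$ of $(V,E_\tau)$ has $r\ge1$ rejected edges. Deleting them splits $T$ into $r+1$ parts. Each part is incident to one of these rejected edges, and so contains a terminal. By Lemma 3.2, $r$ is at most $\frac32$ times the $\ell_\infty$-length of $T$ in any embedding $z$.

Summing over the components and integrating over $\tau$, we get
$$\mathsf{OPT}\le\frac32\int_0^\infty\sum_{\{u,v\}\in E_\tau}\|z(u)-z(v)\|_\infty\,d\tau=\frac32\sum_{\{u,v\}\in E}c_{uv}\|z(u)-z(v)\|_\infty .$$
The last assertion follows by letting $k\to\infty$ in Theorem 3.1. ∎

## 4 Relationship to the CKR relaxation and the optimal cut

We now turn to general graphs and to our main theorem.

**Theorem 4.1** *For every instance and every ordering of the terminals,*
$$\mathsf{CKR}\le\mathsf{OPT}\le\tfrac85\,\mathsf{MaxLP}\le\tfrac85\,\mathsf{BiDir}.$$
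*A multiway cut of expected cost at most $\frac85\mathsf{BiDir}$ can be obtained in randomized polynomial time by rounding an optimal solution of $\mathsf{BiDir}$.*

In analyses of $\mathsf{CKR}$ one may assume that an edge changes only two coordinates [5]. That reduction fails here, since an edge of length $\varepsilon$ may change every coordinate by $\varepsilon$.

Our rounding makes two decisions about each point. Whether the point joins a terminal at all depends on the *average* of its large coordinates. Which terminal it joins depends on their *differences*. If the large coordinates move together, only the first decision can change. If half of them rise and half fall at the same rate, only the second can. We choose the distributions so that the two contributions fit in one budget in all directions.

Several ingredients are borrowed. Random thresholds, random priorities and the subdivision of edges come from [5, 11]. Carefully shaped threshold distributions are used in [3, 14], and cuts that depend on several coordinates in [4]. The level $\lambda(p)$ below is the threshold used in Euclidean projection onto a simplex, or sparsemax [12]. Epasto et al. [9] study the related problem of choosing a near-maximal coordinate with probabilities that are Lipschitz with respect to $\ell_\infty$.

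### 4.1 The rounding

Write $t_+=\max\{t,0\}$. For $p\in\Delta$, let the *level* $\lambda(p)\in(0,\frac34]$ be the unique solution of
$$\sum_i\big(p_i-\lambda(p)\big)_+=\tfrac14 .$$
It depends continuously on $p$. For an index $j$ and a number $\nu>0$, put
$$D_j(p)=\sum_i(p_i-p_j)_+,\qquad J_\nu(p)=\{j:D_j(p)<\nu\}.$$
The set $J_\nu(p)$ is non-empty, and is an initial segment when the coordinates are sorted in non-increasing order. Note that $J_{1/4}(p)=\{j:p_j>\lambda(p)\}$.

Let $g:[0,\frac34]\to[0,\frac58]$ be the piecewise linear function with the following breakpoints. Throughout, $g'$ denotes the *left* derivative.

| $\lambda$ | $0$ | $1/18$ | $3/16$ | $5/24$ | $9/40$ | $1/4$ | $3/4$ |
|---|---|---|---|---|---|---|---|
| $g(\lambda)$ | $0$ | $0$ | $19/240$ | $1/10$ | $9/80$ | $1/8$ | $5/8$ |
| $g'(\lambda)$ | | $0$ | $3/5$ | $1$ | $3/4$ | $1/2$ | $1$ |

We make three independent random choices, which are shared by all points:

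1. a threshold $\theta\in[0,\frac34]$ with $\Pr[\theta\le\lambda]=\frac85g(\lambda)$;
2. a number $\nu$, uniform in $(0,\frac14)$;
3. a uniformly random priority order on $\{1,\dots,k\}$.

The *label* $L(p)$ is $0$ if $\lambda(p)<\theta$. Otherwise it is the index of highest priority in $J_\nu(p)$.

Given an embedding $z$, we cut every edge whose ends receive different labels. Since $\lambda(\mathbf e_i)=\frac34$ and $J_\nu(\mathbf e_i)=\{i\}$, the terminal $s_i$ always has label $i$. So the result is a multiway cut.

### 4.2 An inequality for sign patterns

For $w\in\mathbb R^m$ and an integer $0\le i\le m/2$, define
$$Q(w)=\sum_{j=2}^m\frac1j\,\Big|\sum_{l<j}(w_l-w_j)\Big|,\qquad C(m,i)=\sum_{j=2}^m\frac2j\min\{\lfloor j/2\rfloor,\,i\}.$$

**Lemma 4.2** *If $w\in\{-1,1\}^m$ has $i\le m/2$ entries of one sign and $m-i$ of the other, then $Q(w)\le C(m,i)$.*

**Proof:** Let $a_j$ be the number of $l<j$ with $w_l\ne w_j$, so that $Q(w)=\sum_j\frac2ja_j$. Let $b_j=\min\{\lfloor j/2\rfloor,i\}$.

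The sum $a_1+\dots+a_j$ counts the pairs of opposite signs among the first $j$ entries. The rarer sign among these entries occurs at most $b_j\le j/2$ times, so the sum is at most $b_j(j-b_j)$. This bound equals $b_1+\dots+b_j$: both are $\lfloor j^2/4\rfloor$ for $j\le2i$, and both grow by $i$ at each later step. The weights $2/j$ are positive and decreasing, so summation by parts gives $\sum_j\frac2ja_j\le\sum_j\frac2jb_j$. ∎

The function $g$ was chosen to make the next lemma true.

**Lemma 4.3** *Let $m\ge1$ and $0<\lambda\le\frac3{4m}$. Then every $w\in\mathbb R^m$ satisfies*
$$g'(\lambda)\,\frac{|w_1+\dots+w_m|}{m}+4g(\lambda)\,Q(w)\le\|w\|_\infty .$$

**Proof:** The left side is convex and positively homogeneous in $w$, so it is enough to consider $w\in\{-1,1\}^m$. By Lemma 4.2, it suffices to show that
$$g'(\lambda)\Big(1-\frac{2i}m\Big)+4g(\lambda)\,C(m,i)\le1\qquad\text{for }0\le i\le m/2.\tag{4.1}$$
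For $i=0$ this says $g'\le1$, which also disposes of $m=1$. From now on let $i\ge1$.

*Case $m=2$.* Here $C(2,1)=1$ and $4g(\lambda)\le4g(\frac38)=1$.

*Case $m=3$.* Here $C(3,1)=\frac53$, so the left side of (4.1) is $\frac13g'(\lambda)+\frac{20}3g(\lambda)$. On the intervals $(0,\frac5{24}]$, $(\frac5{24},\frac9{40}]$ and $(\frac9{40},\frac14]$, this is at most $\frac13+\frac23$, $\frac14+\frac34$ and $\frac16+\frac56$ respectively.

*Case $m\ge4$.* Now $\lambda\le\frac3{16}$, so $g'(\lambda)\le\frac35$ and
$$4g(\lambda)=\frac{12}5\Big(\lambda-\frac1{18}\Big)_+\le\gamma_m:=\Big(\frac9{5m}-\frac2{15}\Big)_+ .$$
With $y=2i/m$, we need
$$\tfrac35(1-y)+\gamma_m\,C(m,i)\le1.\tag{4.2}$$
The table covers $m\le7$.

| $m$ | $\gamma_m$ | $C(m,i)$ for $i=1,2,\dots$ | left side of (4.2), rounded up |
|---|---|---|---|
| $4$ | $19/60$ | $13/6,\ \ 8/3$ | $0.99,\ \ 0.85$ |
| $5$ | $17/75$ | $77/30,\ \ 52/15$ | $0.95,\ \ 0.91$ |
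| $6$ | $1/6$ | $29/10,\ \ 62/15,\ \ 67/15$ | $0.89,\ \ 0.89,\ \ 0.75$ |
| $7$ | $13/105$ | $223/70,\ \ 494/105,\ \ 559/105$ | $0.83,\ \ 0.84,\ \ 0.75$ |

For $m\ge8$ we have $m\gamma_m\le\frac{11}{15}<\frac45$. The $j$th term of $C(m,i)$ is at most $\min\{1,2i/j\}$, and hence
$$C(m,i)\le2i+2i\ln\frac m{2i}=m\,y(1-\ln y)\le m\Big(\frac12+y\ln2\Big)\le m\Big(\frac12+\frac{3y}4\Big).$$
In the middle inequality we bounded the concave function $y(1-\ln y)$ by its tangent at $\frac12$. So $\gamma_mC(m,i)\le\frac25+\frac35y$, which is (4.2). ∎

### 4.3 The probability of cutting an edge

**Lemma 4.4** *For all $p,q\in\Delta$, we have $\Pr[L(p)\ne L(q)]\le\frac85\|p-q\|_\infty$.*

**Proof:** The left side satisfies the triangle inequality, and the right side is additive along a line segment. We may therefore divide the segment from $p$ to $q$ into finitely many parts and treat each part separately. We do this three times.

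First, we arrange that one permutation sorts the coordinates everywhere on the segment. The rounding is symmetric in the indices, so we may assume that $p'_1\ge\dots\ge p'_k$ for every point $p'$ of the segment. Then $D_j(p')=\sum_{l<j}(p'_l-p'_j)$ is affine on the segment and non-decreasing in $j$.

Second, we arrange that $J_{1/4}(p')$ is one and the same set $\{1,\dots,m\}$ at all interior points $p'$. This is possible because the $D_j$ are affine. At interior points, and by continuity at the two ends, we then have
$$\lambda(p')=\frac{p'_1+\dots+p'_m-\frac14}{m}\le\frac3{4m},\qquad D_j(p')\ge\tfrac14\quad\text{for }j>m.\tag{4.3}$$

Third, as the level is now affine, we arrange that $\lambda(p)$ and $\lambda(q)$ lie in a single closed interval on which $g$ is linear.

Let $\lambda^*=\max\{\lambda(p),\lambda(q)\}$, and let $w\in\mathbb R^m$ consist of the first $m$ coordinates of $q-p$. The probability that exactly one of $p,q$ has label $0$ is
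$$\frac85\,\big|g(\lambda(p))-g(\lambda(q))\big|=\frac85\,g'(\lambda^*)\,\frac{|w_1+\dots+w_m|}m.\tag{4.4}$$

The probability that neither has label $0$ is at most $\frac85g(\lambda^*)$. This event is independent of $\nu$ and of the priorities. Condition on it, and fix $\nu$. The sets $J_\nu(p)$ and $J_\nu(q)$ are, in some order, $\{1,\dots,a\}$ and $\{1,\dots,b\}$ with $1\le a\le b$. Their elements of highest priority differ with probability
$$\frac{b-a}b\le\sum_{a<j\le b}\frac1j .$$

An index $j$ lies in exactly one of the two sets only if $\nu$ lies between $D_j(p)$ and $D_j(q)$. By (4.3) this never happens for $j>m$. For $j\le m$ it has probability at most
$$4\,|D_j(p)-D_j(q)|=4\,\Big|\sum_{l<j}(w_l-w_j)\Big| .$$
Averaging over $\nu$, the conditional probability of different labels is at most $4Q(w)$. Together with (4.4) and Lemma 4.3, this gives
$$\Pr[L(p)\ne L(q)]\le\frac85\Big(g'(\lambda^*)\frac{|w_1+\dots+w_m|}m+4g(\lambda^*)Q(w)\Big)\le\frac85\|p-q\|_\infty.\qquad∎$$

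**Proof of Theorem 4.1:** By Lemma 4.4, rounding any embedding gives a multiway cut whose expected cost is at most $\frac85$ times the $\ell_\infty$-cost of the embedding. So $\mathsf{OPT}\le\frac85\mathsf{MaxLP}$, and the other inequalities are (2.1). The embedding in Lemma 2.1 is computed from a solution of $\mathsf{BiDir}$ by shortest paths, and the labels are computed by sorting coordinates. ∎

### 4.4 The best ordering

Theorem 3.1 relies on a poor ordering. Chekuri, Gupta and Kumar [7, Theorem 4.5] give an instance on which even the best ordering loses a factor $18/17$ against $\mathsf{CKR}$. The next example brings this factor arbitrarily close to $8/7$. Like the example of Freund and Karloff [10], it has a vertex for each pair of terminals.

**Theorem 4.5** *For every $k\ge2$ there is an instance with $\mathsf{CKR}\ge(k-1)^2$ and with $\mathsf{BiDir}\le\frac78k(k-1)$ for every ordering.*

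**Proof:** Take a non-terminal hub $h$. For each pair $\{i,j\}$ add a vertex $v_{ij}$, joined to $s_i$, $s_j$ and $h$ by edges of unit cost.

Suppose that an embedding maps $v_{ij}$ to $p$ and $h$ to $q$. In $\mathsf{CKR}$, the three edges at $v_{ij}$ cost at least
$$(1-p_i)+(1-p_j)+(p_i+p_j-q_i-q_j)=2-q_i-q_j .$$
The sum over all pairs is $k(k-1)-(k-1)=(k-1)^2$.

By symmetry, all orderings give the same value of $\mathsf{BiDir}$. Map $h$ to the uniform distribution $q$, pictured as a circle of length $1$ divided into $k$ equal cells in order. Let $\delta\in[\frac1k,\frac12]$ be the distance on the circle between the centres of cells $i$ and $j$. The two circular intervals of length $\delta$ with these centres have disjoint interiors. Move the mass of the first to $i$ and the mass of the second to $j$, and map $v_{ij}$ to the resulting distribution $p$.

We have $p_i=p_j=\delta$. At most $\delta/2$ mass crosses any cell boundary, so $\kappa(p,q)\le\delta$. The three edges at $v_{ij}$ thus have $\kappa$-cost at most $2-\delta$. The average of $\delta$ over all pairs is $\frac{k+1}{4k}$ for odd $k$ and $\frac k{4(k-1)}$ for even $k$, and both exceed $\frac14$. By Lemma 2.1, $\mathsf{BiDir}\le\frac74\binom k2$. ∎

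The last result uses the four-leaf tree of [7, Theorem 3.1] as a gadget.

**Theorem 4.6** *It is NP-hard to decide whether an instance has an ordering with $\mathsf{BiDir}=\mathsf{CKR}$. It is also NP-hard to find an ordering that maximizes $\mathsf{BiDir}$.*

**Proof:** For distinct terminals $a,b,c,d$, let $T(ab|cd)$ be the unit-cost tree with two new vertices $u,v$ and the edges $au,bu,uv,vc,vd$. Its value in either relaxation is at most $3$, since three edges separate its terminals.

Let $u$ and $v$ be mapped to $p$ and $q$. The four outer edges cost $4-p_a-p_b-q_c-q_d$. Any set $I$ that contains $a,b$ and avoids $c,d$ satisfies
$$p(I)-q(I)\ge p_a+p_b+q_c+q_d-1 .$$
So the gadget has value $3$ in $\mathsf{CKR}$. If the pairs $\{a,b\}$ and $\{c,d\}$ do not alternate in the cyclic order, then $I$ can be taken to be a cyclic interval, and the value in $\mathsf{BiDir}$ is also $3$. If they do alternate, the points $p=\frac12(\mathbf e_a+\mathbf e_b)$ and $q=\frac12(\mathbf e_c+\mathbf e_d)$ give $\kappa$-cost $\frac52$.

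In the Betweenness problem we are given a finite set $X$ and $n$ triples $(a,b,c)$ of distinct elements. The question is whether some linear order of $X$ puts $b$ between $a$ and $c$ in every triple. Opatrny [13] proved that this is NP-complete. Take the terminal set $X\cup\{*\}$, and for each triple add the gadgets $T(ab|c*)$ and $T(bc|a*)$. The gadgets share only terminals, so their values add, and $\mathsf{CKR}=6n$.

Read an ordering cyclically, starting after $*$, to obtain a linear order of $X$. The pairs of $T(ab|c*)$ alternate exactly when $c$ is the middle element of the triple. Those of $T(bc|a*)$ alternate exactly when $a$ is. Hence $\mathsf{BiDir}=6n$ if the order satisfies all the triples, and $\mathsf{BiDir}\le6n-\frac12$ otherwise. Both assertions follow. ∎

## 5 Discussion

The relaxation $\mathsf{MaxLP}$ has a simple description in terms of distances. Write $\mathsf{DistLP}$ as a minimization over semi-metrics $d$ on $V$ with values in $[0,1]$, and add the equation $\sum_id(v,s_i)=k-1$ for each vertex $v$. A solution $d$ gives the embedding $z(v)_i=1-d(v,s_i)$, which satisfies $\|z(u)-z(v)\|_\infty\le d(u,v)$. Conversely, the $\ell_\infty$-distances of any embedding form a solution. These equations are one of the two families of constraints that turn $\mathsf{DistLP}$ into $\mathsf{CKR}$ (see [7, Section 4.2]). By Theorem 4.1, this family alone already lowers the integrality gap from $2$ to at most $8/5$.

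The exact gap of $\mathsf{BiDir}$ on general graphs remains open. Is it $3/2$? By Theorem 3.3, a larger lower bound would need graphs with cycles. On the other side, our rounding ignores the ordering, and a rounding that uses it may do better. One can also ask for the largest ratio $\mathsf{CKR}/\mathsf{BiDir}$ when each instance is given its best ordering. Theorems 4.1 and 4.5 place this supremum between $8/7$ and $8/5$.
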